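# SHARP BOUNDS GIVE SMALL SEARCH TREES WHEN THE COSTS ARE RANDOMLY PERTURBED

Claude

*Autonomous unpublished manuscript*

Consider a program in $N$ zero-one variables, together with any relaxation chosen without reference to the costs. Suppose the costs are independent with densities at most $\phi$. We prove that, under every rule for branching on variables, the expected number of branchings at bounds within $\Delta$ of the initial bound is at most $N\exp\sqrt{8\phi N\Delta}$. The constraints are arbitrary, and the constant 8 is best possible. A second theorem treats sparse solutions. For the 1-tree method on any $n$-city cost matrix perturbed by Laplace noise of scale $\sigma$, it gives, with high probability, a tree of size $n^{O(1)}\exp O(\sqrt{n\Gamma/\sigma})$ whenever the gap $\Gamma$ is at most $n\sigma$. It also shows that least-bound search with Lagrangian bounds has a polynomial tree, with high probability, for spanning trees of the complete graph with a fixed number of side constraints, Gaussian data and right-hand sides that are not too negative.

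## 0. Introduction

Held and Karp [11] used a lower bound derived from minimum 1-trees in a branch-and-bound search for an optimum tour. They found very small search trees, and attributed this to the sharpness of the bound. The same reasoning has guided the design of relaxations ever since. As a worst-case statement it is false: simple programs need exponential trees [12], and a tree can remain exponential after nearly all of the gap has been closed [3]. The present paper shows that it becomes true once the costs alone are randomly perturbed, as in smoothed analysis [17], and determines the rate.

The closest earlier work concerns linear programming relaxations with $m$ random constraints. Dey, Dubey and Molinaro [5] proved that random packing programs have polynomial trees when $m$ is fixed. Borst, Dadush, Huiberts and Tiwari [2] obtained, for log-concave data and gap $\Delta$, a bound of the form $N^{O(m)}\exp O(\sqrt{N\Delta})$. A class of block-structured programs is treated in [6]. These arguments count solutions by their reduced costs. The factor $N^{O(m)}$ makes such a bound useless for the traveling-salesman problem, where the degree constraints alone raise it above the number of tours.

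Our bound does not depend on the constraints, and its proof uses no dual solution. It rests on an exact counting form of the isolation lemma [14]. That lemma and its successors [1], [8], [15] separate the optimum from the next solution, or from a fixed number of next solutions. The form proved here counts all nearly optimal subproblems, over a range extending from polynomially to exponentially many.

Sections 2 and 3 give the two general theorems, and section 4 applies them to the traveling-salesman problem. There the size of the tree is bounded in terms of the gap; we do not prove that random symmetric problems have polynomial trees. Section 5 treats two classes of Lagrangian relaxations for which we bound the gap as well.

## 1. Relaxations and search trees

A *relaxation* is a function $g:[0,1]^N\to\mathbb R\cup\{+\infty\}$ which is bounded below and not identically $+\infty$. It does not depend on the cost vector $c$. The problem is to minimize $c\cdot x+g(x)$ over a given set of zero-one vectors, and $C^*$ denotes the optimum value. For a linear programming relaxation, $g$ is $0$ on a polytope and $+\infty$ elsewhere. Continuous variables, penalties and semidefinite constraints can all be absorbed into $g$.

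A *face* is obtained from the cube by fixing some coordinates at 0 or 1. Its *bound* is

$$b(Q)=\inf_{x\in Q}\,[\,c\cdot x+g(x)\,].$$

Whether $b(Q)$ is finite does not depend on $c$. We write $b$ for the bound of the whole cube, and call $\Gamma=C^*-b$ the *gap*.

Coordinate $j$ *separates* two faces if one fixes $x_j$ at 0 and the other fixes it at 1. A family of faces is *$J$-separated* if any two members are separated by a coordinate in $J$. Two faces are disjoint exactly when some coordinate separates them.

A *search tree* is a rooted tree of faces in which the root is the cube and the children of each node are pairwise disjoint proper subfaces of it. For $\Delta\ge0$ define:

- $T(\Delta)$, the largest number of interior nodes $Q$ with $b(Q)\le b+\Delta$ in any search tree;
- $L(\Delta)$, the largest number of pairwise disjoint faces $Q$ with $b(Q)\le b+\Delta$.

These maxima are taken after $c$ is known, so they cover every branching rule. Nodes of equal depth are disjoint, and interior nodes have depth less than $N$. Hence

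$$T(\Delta)\le N\,L(\Delta),\qquad 1\le L(\Delta)\le2^N. \tag{1}$$

Suppose a procedure computes for each face $Q$ a valid lower bound which is at least $b(Q)-\epsilon$. A *least-bound search* always branches on an entry of least computed bound. That bound is at most $C^*$, so the search branches at most $T(\Gamma+\epsilon)$ times. A search in any order, which discards entries whose computed bounds reach a known upper bound $\bar C$, branches at most $T(\bar C-b+\epsilon)$ times.

## 2. An upper bound on the size of a search tree

In this section we assume that, given the other costs, $c_j$ has a density at most $\phi_j$. Independence is not needed. Put $\Phi=\sum_j\phi_j$.

For a face $Q$ of finite bound, let $L_J(Q,s)$ be the largest size of a $J$-separated family of faces $F\subseteq Q$ with $b(F)\le b(Q)+s$. Thus $L_J(Q,s)=0$ for $s<0$, and $L_\emptyset(Q,s)=1$ for $s\ge0$. We enlarge $J$ one coordinate at a time, much as in the proof of Sauer's lemma [16].

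**Lemma 1:**

Let $j\notin J$ be free in $Q$, and let $Q_0,Q_1$ be obtained by fixing $x_j$ at 0 and 1. Suppose both have finite bounds, and put $d=b(Q_1)-b(Q_0)$. Then

$$L_{J\cup\{j\}}(Q,s)\le L_J(Q,s)+\begin{cases}L_J(Q_1,s-d)&\text{if } d\ge0,\\ L_J(Q_0,s+d)&\text{if } d<0.\end{cases}$$

**Proof:**

By symmetry let $d\ge0$. Divide a family counted on the left into the faces contained in $Q_1$ and the rest. Coordinate $j$ separates no two faces in the same part, so each part is $J$-separated. The second part has at most $L_J(Q,s)$ members. Each face $F$ in the first satisfies

$$b(F)\le b(Q)+s\le b(Q_0)+s=b(Q_1)+(s-d).\qquad\blacksquare$$

The next lemma averages this inequality, using the threshold argument of [14]. Define

$$\Lambda_J(s)=\sum_{I\subseteq J}\frac{s^{|I|}}{|I|!}\prod_{i\in I}2\phi_i .$$

**Lemma 2:**

For every $J$, every face $Q$ of finite bound and every $s\ge0$,

$$E\,L_J(Q,s)\le\Lambda_J(s)\le\exp\sqrt{8\Phi s}.$$

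**Proof:**

We prove the first inequality by induction on $J$, for all $Q$ and $s$ together. For $J=\emptyset$ both sides are 1. Let $j\notin J$. If $x_j$ is fixed in $Q$, or if $Q_0$ or $Q_1$ has infinite bound, then $j$ separates no two eligible faces and $L_{J\cup\{j\}}(Q,s)=L_J(Q,s)$.

Otherwise condition on all costs except $c_j$. A change in $c_j$ does not affect the bounds of subfaces of $Q_0$, and it shifts those of subfaces of $Q_1$ all by the same amount. Therefore the functions $L_J(Q_0,\cdot)$ and $L_J(Q_1,\cdot)$ are now fixed, and $d=c_j-\theta$ for a fixed $\theta$. The last term in lemma 1 has conditional expectation at most

$$\phi_j\int_0^s[\,L_J(Q_0,t)+L_J(Q_1,t)\,]\,dt. \tag{2}$$

Removing the conditioning and applying the induction hypothesis to $Q$, $Q_0$ and $Q_1$,

$$E\,L_{J\cup\{j\}}(Q,s)\le\Lambda_J(s)+2\phi_j\int_0^s\Lambda_J(t)\,dt=\Lambda_{J\cup\{j\}}(s).$$

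For the second inequality, the sum of $\prod_{i\in I}2\phi_i$ over the sets $I$ of size $k$ is at most $(2\Phi)^k/k!$. Hence

$$\Lambda_J(s)\le\sum_k\frac{(2\Phi s)^k}{(k!)^2}\le\Big(\sum_k\frac{(2\Phi s)^{k/2}}{k!}\Big)^2=\exp\sqrt{8\Phi s}.\qquad\blacksquare$$

**Theorem 1:**

Let $g$ be any relaxation, and let each $c_j$ have conditional density at most $\phi_j$. Then:

(a) for each $\Delta\ge0$, $\;E\,T(\Delta)\le N\exp\sqrt{8\Phi\Delta}$;

(b) with probability at least $1-\delta$,

$$T(\Delta)\le\frac{eN^2}{\delta}\exp\sqrt{8\Phi\Delta}\qquad\text{for all }\Delta\ge0.$$

In particular, (b) may be applied with $\Delta$ equal to the gap of the instance actually drawn.

**Proof:**

Part (a) follows from (1) and lemma 2. For (b), put $\Delta_k=k^2/(8\Phi)$, so that $E\,L(\Delta_k)\le e^k$. By Markov's inequality, with probability at least $1-\delta$ we have $L(\Delta_k)\le Ne^k/\delta$ for $k=1,\dots,N$. For $k>N$ the same inequality follows from (1). Given $\Delta$, take $k=\max(1,\lceil\sqrt{8\Phi\Delta}\,\rceil)$ and use $L(\Delta)\le L(\Delta_k)$. $\blacksquare$

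We note two further consequences of the argument.

(i) Suppose the costs are integers, and $c_j$ takes each value with conditional probability at most $\phi_j$. Each of the two integrals in (2) becomes a sum over points spaced one apart. By monotonicity, the sum exceeds the integral by at most the value of the integrand at $s$. Each step of the induction thus loses a factor at most $1+2\phi_j$, and theorem 1 holds with an extra factor $e^{2\Phi}$. This covers the problems called "random ($M$)" in [11].

(ii) Let $g$ be $0$ on an arbitrary set of zero-one vectors and $+\infty$ elsewhere. By lemma 2, the expected number of these vectors within $\Delta$ of the optimum is at most $\exp\sqrt{8\Phi\Delta}$. Also $\Gamma=0$. So any method that bounds the integer optimum of every face to within $\epsilon$ gives an exact search with at most $N\exp\sqrt{8\Phi\epsilon}$ expected branchings.

We next show that no choice of branching rule improves the exponent. Call a search tree *complete* if every feasible zero-one vector lies in a leaf, and every leaf either is a single point or has bound at least $C^*$.

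**Theorem 2:**

Let the costs be independent and uniform on $[-1/(2\phi),1/(2\phi)]$, and let $0<s<\Delta\le1/(2\phi)$. There is a mixed zero-one linear program whose linear programming relaxation always has gap at most $\Delta$, and whose smallest complete search tree has, in expectation, at least

$$\sum_{k=0}^N\binom Nk\frac{(2\phi s)^k}{k!} \tag{3}$$

leaves. The sum (3) is $\exp[(1-o(1))\sqrt{8\phi Ns}\,]$ as $\phi Ns\to\infty$.

**Proof:**

Let $z$ be the minimum of $c\cdot y$ over the vertices $y$ of the cube. A vertex which differs from the minimizer on the set $I$ costs $z+\sum_{i\in I}|c_i|$. This is less than $z+s$ with probability $(2\phi s)^{|I|}/|I|!$. So (3) is the expected number of vertices costing less than $z+s$. This also shows that the first inequality of lemma 2 can be an equality.

Let every vertex be feasible. Put $\eta=\min(1/2,\,2\phi(\Delta-s))$ and

$$g(x)=\Delta\max\Big\{0,\ \max_y\,\big(1-\|x-y\|_1/\eta\big)\Big\}.$$

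On the cube, $g$ is a maximum of affine functions, so one continuous variable represents it. It is nonnegative and equals $\Delta$ at every vertex. Hence $C^*=z+\Delta$ and $\Gamma\le\Delta$.

Let $c\cdot y<z+s$, and let $Q$ be a face containing $y$ with a free coordinate. Moving a distance $\eta$ from $y$ along that coordinate reaches a point where $g=0$. Thus $b(Q)<z+s+\eta/(2\phi)\le C^*$, and $Q$ is not a leaf. Every such $y$ is therefore itself a leaf.

Finally put $\rho=\sqrt{2\phi Ns}\le\sqrt N$ and $k=\lfloor\rho\rfloor$. The $k$-th term of (3) is at least $(1-k/N)^k\rho^{2k}/(k!)^2=e^{2\rho-o(\rho)}$, and lemma 2 gives the matching upper bound. $\blacksquare$

## 3. A bound for problems with sparse solutions

A tour uses only $n$ of the $n(n-1)/2$ edges. We now show that, for noise with an exponential lower tail, the exponent depends only on the smaller number.

Assume that $\sum_jx_j\le n$ wherever $g(x)$ is finite, where $n$ is a positive integer. Assume also that the costs are independent, with densities satisfying

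$$f_j(t-s)\ge e^{-\phi s}f_j(t)\qquad\text{for all } t \text{ and all } s\ge0. \tag{4}$$

Any constant plus Laplace noise, of density $e^{-|t|/\sigma}/(2\sigma)$, satisfies (4) with $\phi=1/\sigma$.

The initial bound $b$ is a concave function of $c$, so it is differentiable almost everywhere. Its partial derivatives $\xi_j$ lie in $[0,1]$. Adding $s\ge0$ to every cost raises $b$ by at most $ns$, so $\sum_j\xi_j\le n$. Hence, almost surely,

$$\#\{j:\xi_j\ge1/2\}\le2n. \tag{5}$$

Fix $\beta\ge4\phi$ and put $\alpha=\phi/\beta\le1/4$. Let $V_J(Q)$ be the maximum of $\sum_Fe^{-\beta b(F)}$ over $J$-separated families of subfaces of $Q$. We omit $Q$ when it is the cube. Put $G_J=V_J/V_\emptyset$, where $V_\emptyset=e^{-\beta b}$. Then $1\le G_J\le2^N$, and $G_J$ is nondecreasing in $J$.

**Lemma 3:**

For $j\notin J$,

$$E\big[\sqrt{G_{J\cup\{j\}}}-\sqrt{G_J}\,\big]\le\tfrac32\alpha\,E\big[\sqrt{G_J}\;\mathbf 1\{\xi_j\ge1/2\}\big].$$

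**Proof:**

Condition on all costs except $c_j$, and put $u=-\beta c_j$. By (4), the density $p$ of $u$ satisfies $p(u+s)\ge e^{-\alpha s}p(u)$ for $s\ge0$.

Let $Q_0,Q_1$ be the faces $x_j=0$ and $x_j=1$. Then $V_J(Q_0)=A_0$ and $V_J(Q_1)=A_1e^u$ for constants $A_0,A_1$. Dividing a family as in lemma 1, in either of the two ways, gives

$$V_{J\cup\{j\}}\le V_J+\min(A_0,A_1e^u).$$

Also $V_J\ge\max(A_0,A_1e^u)$. If $A_0A_1=0$ there is nothing to prove. Otherwise put $u_0=\ln(A_0/A_1)$ and $h(u)=\sqrt{A_1e^u/V_\emptyset}$, so that $h\le\sqrt{G_J}$. Then

$$\sqrt{G_{J\cup\{j\}}}-\sqrt{G_J}\le\frac{\min(A_0,A_1e^u)}{2\sqrt{V_\emptyset\max(A_0,A_1e^u)}}=\frac{h(u)}2\times\begin{cases}e^{-(u-u_0)}&\text{if } u\ge u_0,\\ e^{-(u_0-u)/2}&\text{if } u\le u_0.\end{cases}$$

The last factor has integral 3. So the conditional expectation of the left side is at most $\frac32\sup_uh(u)p(u)$.

As a function of $u$, $\ln V_\emptyset$ is convex with slope $\xi_j$. Since $Q_0$ and $Q_1$ have finite bounds, the slope tends to 0 at $-\infty$ and to 1 at $+\infty$. Choose $u_1$ so that the slope is at most $1/2$ to its left and at least $1/2$ to its right.

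The slope of $\ln h$ is $(1-\xi_j)/2$. It is nonnegative everywhere, and at least $1/4\ge\alpha$ to the left of $u_1$. Hence $hp$ is nondecreasing up to $u_1$, and the supremum may be taken over $u\ge u_1$. For such $u$,

$$\frac{h(u)p(u)}\alpha\le\int_u^\infty hp\le\int_{u_1}^\infty\sqrt{G_J}\;p.$$

The last integral is at most the conditional expectation of $\sqrt{G_J}\,\mathbf 1\{\xi_j\ge1/2\}$. $\blacksquare$

**Lemma 4:**

$E\sqrt{G_{\{1,\dots,N\}}}\le e^{3n\phi/\beta}$.

**Proof:**

Let $J$ contain each coordinate independently with probability $t$, independently of $c$. Put $\psi(t)=E\sqrt{G_J}$, a polynomial in $t$. By lemma 3, the monotonicity of $G_J$, and (5),

$$\psi'(t)=\sum_jE\big[\sqrt{G_{J\cup\{j\}}}-\sqrt{G_{J\setminus\{j\}}}\,\big]\le\tfrac32\alpha\,E\Big[\sqrt{G_J}\sum_j\mathbf 1\{\xi_j\ge1/2\}\Big]\le3\alpha n\,\psi(t).$$

Since $\psi(0)=1$, we obtain $\psi(1)\le e^{3\alpha n}$. $\blacksquare$

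**Theorem 3:**

Suppose $\sum_jx_j\le n$ wherever $g$ is finite, and the costs are independent and satisfy (4). Then, with probability at least $1-\delta$,

$$T(\Delta)\le eN\,(2n/\delta)^2\exp\big(\sqrt{24n\phi\Delta}+4\phi\Delta\big)\qquad\text{for all }\Delta\ge0.$$

**Proof:**

Let $G^{(k)}$ be the value of $G_{\{1,\dots,N\}}$ at $\beta_k=\max(4\phi,\,6n\phi/k)$. Lemma 4 gives $E\sqrt{G^{(k)}}\le e^{k/2}$. So, with probability at least $1-\delta$, we have $G^{(k)}\le(2n/\delta)^2e^k$ for $k=1,\dots,2n$. This persists for $k>2n$, where $\beta_k=\beta_{2n}$.

By definition, $L(\Delta)\le e^{\beta_k\Delta}G^{(k)}$. For $k=\max(1,\lceil\sqrt{6n\phi\Delta}\,\rceil)$,

$$k+\beta_k\Delta\le1+\sqrt{24n\phi\Delta}+4\phi\Delta.$$

Now apply (1). $\blacksquare$

**Corollary:**

Suppose instead that the costs are independent Gaussians with arbitrary means and standard deviation $\sigma$, and let $\delta\le1/2$. Then the inequality of theorem 3 holds with $\phi=\sqrt{2\ln(N/\delta)}\,/\sigma$, with probability at least $1-2\delta$.

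**Proof:**

Put $a=\sqrt{2\ln(N/\delta)}\ge1$. To the left of $-a$, replace the logarithm of the standard normal density by its tangent at $-a$. This only raises the density, and adds mass at most $e^{-a^2/2}=\delta/N$. After normalizing and scaling, the new density satisfies (4). The joint distribution of the costs has changed by at most $\delta$ in total variation. $\blacksquare$

## 4. The traveling-salesman procedure

Let $n\ge4$, and let the $N=n(n-1)/2$ variables be the edges of the complete graph. A *1-tree* consists of a spanning tree on $\{2,\dots,n\}$ and two edges at vertex 1. Let $v(x)$ be the vector of degrees of $x$, each reduced by 2. For a face $Q$, let $w_Q(\pi)$ be the minimum of $c\cdot x+\pi\cdot v(x)$ over the 1-trees in $Q$. We omit $Q$ when it is the cube. Thus $\max_\pi w(\pi)$ is the Held–Karp bound.

The ascent of [11] only approximates $\max_\pi w_Q(\pi)$, and we must account for its error. Fix numbers $W,\epsilon>0$ in advance, and put

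$$R=n^{3/2}W,\qquad t=\epsilon/n^2,\qquad K=\lceil R^2n^2/\epsilon^2\rceil .$$

At each face, start from $\pi^0=0$ and perform $K$ steps of the iteration $\pi^{i+1}=\pi^i+t\,v(x^i)$, where $x^i$ is a minimizing 1-tree at $\pi^i$. The computed bound is the largest value $w_Q(\pi^i)$ found.

The procedure is a least-bound search with these bounds. It may use any branching rule whose children are disjoint proper subfaces containing all the tours of their parent, such as the rule of [11]. It discards faces containing no 1-tree, and single points which are not tours. It stops when it selects a single tour, which is then optimal. The program in [11] differs in starting each ascent from the parent's $\pi$ and ending it when progress stalls.

We analyze this procedure through the relaxation which equals $R\|v(x)\|$ on the convex hull of the 1-trees and $+\infty$ elsewhere. Here $\|\cdot\|$ is the Euclidean norm.

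**Lemma 5:**

The computed bound of each face $Q$ is at least $b(Q)-\epsilon$. If the costs lie in an interval of length $W$, then $b=\max_\pi w(\pi)$.

**Proof:**

By the minimax theorem, $b(Q)=\max_{\|\pi\|\le R}w_Q(\pi)$. Let $\bar\pi$ attain this maximum. The entries of $v(x^i)$ sum to zero and at most $n-1$ of them are negative, each equal to $-1$. So $\|v(x^i)\|^2\le n^2$. As in [11], $(\bar\pi-\pi^i)\cdot v(x^i)\ge w_Q(\bar\pi)-w_Q(\pi^i)$, and therefore

$$\|\bar\pi-\pi^{i+1}\|^2\le\|\bar\pi-\pi^i\|^2-2t\,[\,b(Q)-w_Q(\pi^i)\,]+t^2n^2.$$

Summing over $i<K$ shows that some $i$ has $b(Q)-w_Q(\pi^i)\le R^2/(2Kt)+tn^2/2\le\epsilon$.

For the second assertion let $\pi$ maximize $w$, and let $i,j$ be distinct vertices other than 1. A cycle through all vertices but $j$, together with the edge $ij$, is a 1-tree. Hence

$$n\min_ec_e\le w(0)\le w(\pi)\le n\max_ec_e+\pi_i-\pi_j ,$$

so $\pi_j-\pi_i\le nW$. The function $w$ is unaffected by a change in $\pi_1$, or by the addition of a constant to all the $\pi_i$. It therefore has a maximizer of norm at most $R$. $\blacksquare$

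**Theorem 4:**

Suppose that, with probability at least $1-\delta$, the costs lie in an interval of length $W$. Put $\Gamma=C^*-\max_\pi w(\pi)$. With probability at least $1-2\delta$, the number of branchings in the procedure, under every branching rule, is at most

(a) $O(n^4/\delta)\,\exp\big(2n\sqrt{\phi\Gamma}\,\big)$, if the costs are independent with densities at most $\phi$, and $\epsilon=1/(\phi n^2)$;

(b) $O(n^4/\delta^2)\,\exp\big(\sqrt{24n\Gamma/\sigma}+4\Gamma/\sigma\big)$, if the costs are arbitrary numbers plus independent Laplace noise of scale $\sigma$, and $\epsilon=\sigma/n$.

The number of 1-tree computations at each node is polynomial in $n$ and $\phi W$ in case (a), and in $n$ and $W/\sigma$ in case (b).

**Proof:**

When the costs lie in such an interval, lemma 5 shows that there are at most $T(\Gamma+\epsilon)$ branchings. Apply theorem 1(b) with $8\Phi\le4\phi n^2$, or theorem 3 with $\phi=1/\sigma$. In both cases $\epsilon$ adds at most a constant to the exponent. $\blacksquare$

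In case (b), the tree is polynomial when $\Gamma=O(\sigma\ln^2n/n)$, and has size $e^{o(n)}$ when the gap per city is $o(\sigma)$.

For independent costs uniform on $[0,1]$, the optimum tour and the optimum fractional 2-factor have the same limit in probability [9], [18]. The Held–Karp bound lies between them. So case (a) gives $e^{o(n)}$ branchings, with probability tending to 1, under every branching rule.

## 5. Problems with side constraints

We turn to two problems in which $m$ constraints are moved into the objective by multipliers, leaving a problem solved by the greedy algorithm. The Lagrangian bound of a face equals its linear programming bound, and here we take it to be computed exactly.

The first problem is to find an independent set of greatest profit in a matroid on $N$ elements, subject to $m$ inequalities $Ax\le r$ with $A,r\ge0$. The definitions of sections 1 and 2 apply with the profits negated.

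**Theorem 5:**

Let the profits be independent, with values in $[0,1]$ and densities at most $\phi$.

(a) For every matroid and all $A,r\ge0$, every least-bound search makes at most $N\exp(4\sqrt{\phi Nm}\,)$ branchings in expectation.

(b) Suppose $N\ge16m$ and $2\le\phi\le N/m$. There are such constraints and profit distributions for which, with probability at least $1/2$, every complete tree that branches on one variable at a time has at least $2^{\sqrt{\phi Nm}/32}$ leaves.

**Proof:**

(a) We round as in [10]. An optimal vertex of the relaxation lies in a face of the matroid polytope of dimension at most $m$. Each edge of that polytope changes at most two coordinates, so at most $2m$ coordinates vary on this face. Setting them to zero gives a feasible independent set. Hence $\Gamma\le2m$, and theorem 1(a) applies.

(b) We adapt the example of [12]. Let all sets be independent, and let the profits be uniform on $[1-1/\phi,1]$. Form $m$ blocks of $\ell=\lfloor N/m\rfloor$ elements, and require each block to have sum at most $k+1/2$, where $k=\lfloor\ell/2\rfloor$. The optimum takes the best $k$ elements of each block, and all elements outside the blocks.

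Put $q=\lfloor\sqrt{\phi\ell/32}\rfloor$, so that $1\le q\le k$. Call the elements of ranks $k-q+1,\dots,k+q$ in a block *special*. Let $D_i$ be the range of the special profits in block $i$. Then $E\,D_i=(2q-1)/(\phi(\ell+1))$, so $E\,q\sum_iD_i<m/16$. With probability at least $1/2$, therefore, $q\sum_iD_i<m/8$. Assume this.

Given a complete tree, we select a subtree. Call a block *open* while fewer than $q$ of its special variables are fixed.

- At a variable which is not special, keep the child agreeing with the optimum.
- At a special variable of an open block, keep both children.
- When a block ceases to be open, extend its fixed special values to a zero-one assignment with exactly $q$ special ones. Follow that assignment thereafter.

At any node of the subtree, the special variables of an open block can be given sum $q+1/2$. The profit of that block then exceeds its optimum by at least $1/4-qD_i$. Any other block falls short of its optimum by at most $qD_i$. So a node with at least $m/2$ open blocks has a bound exceeding the optimum profit, and is not a leaf.

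Every path to a leaf of the subtree thus has at least $qm/2$ two-way branchings. There are at least $2^{qm/2}$ leaves, and $qm/2\ge\sqrt{\phi Nm}/32$. $\blacksquare$

When the side constraints are random too, the gap can be much smaller. Following Dyer and Frieze [7], we correct a rounded solution by a suitable subset of cheap changes. The lemma that supplies the subset uses the doubling argument of Lueker [13].

**Lemma 6:**

Fix $m$ and constants $A,\kappa>0$. There is a constant $B$ with the following property for large $n$. Given at least $B\ln n$ independent random vectors in $\mathbb R^m$, each with density at least $\kappa$ on $[-1,1]^m$, with probability at least $1-n^{-A}$ every point of norm at most $\ln n$ is within $n^{-2}$, in each coordinate, of the sum of a subset of them.

**Proof:**

Let $U=[-1/2,1/2]^m$ and $\eta=n^{-2}/2$. Using the first half of the vectors $y_i$, define

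$$S_0=[-\eta,\eta]^m,\qquad S_i=\big(S_{i-1}\cup(S_{i-1}+y_i)\big)\cap U.$$

Every point of $S_i$ is within $\eta$ of a subset sum in each coordinate.

Suppose $S_{i-1}$ has volume $\nu$, and put $\nu'=\min(\nu,1-\nu)$. Each point of $U\setminus S_{i-1}$ enters $S_i$ with probability at least $\kappa\nu$. The gain in volume is thus at most $\nu'$ and has expectation at least $\kappa\nu'/2$. With probability at least $\kappa/4$ it is at least $\kappa\nu'/4$. After $O(\ln n)$ such gains the uncovered volume is less than $\eta^m$, and then every point of $U$ is within $2\eta$ of a subset sum in each coordinate.

Next fix a point $z$ of a $1/4$-net of the ball of radius $\ln n$. Scan the second half of the vectors, subtracting a vector from $z$ whenever this reduces the norm by at least $1/8$. While the norm exceeds $1/4$, each trial succeeds with probability bounded below by a positive constant. So $O(\ln n)$ successes bring the norm to at most $1/4$. If this happens for every point of the net, then every point of the ball can be moved into $U$ by subtracting a subset of the second half.

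The net has $O(\ln^mn)$ points. For large $B$, Chernoff's bound makes the total probability of failure at most $n^{-A}$. $\blacksquare$

In the second problem, each edge $e$ of the complete graph on $n$ vertices has a cost $c_e$ and a vector $a_e\in\mathbb R^m$. We seek a cheapest spanning tree $x$ with $a(x)=\sum_ex_ea_e\le r$. Perturbed problems of this kind can be solved by pseudopolynomial methods [1]. Our concern is with branch-and-bound itself.

**Theorem 6:**

Fix $m$. Let the costs and the entries of the vectors $a_e$ be independent standard Gaussians. Let $r$ be nonrandom, with every entry at least $-n\sqrt{\ln n/(8m)}$. With probability tending to 1, $\Gamma=O(\ln^{3/2}n/n)$, and every least-bound search makes $n^{O(1)}$ branchings. The implied constants depend only on $m$.

**Proof:**

With probability tending to 1, all the data are $O(\sqrt{\ln n})$ in absolute value. Put $\tau=\sqrt{\ln n/(2m)}$. For large $n$, all entries of $a_e$ are at most $-\tau$ with probability at least $n^{-1/2}$. So, with probability tending to 1, such edges contain a spanning tree $x^0$. It satisfies each constraint with slack at least $(n/2-1)\tau$.

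Let $x^*$ solve the relaxation, with optimal multipliers $\lambda\ge0$. Then $x^*$ is a convex combination of minimum spanning trees for the weights $c_e+\lambda\cdot a_e$, and

$$c\cdot x^*\le c\cdot x^0+\lambda\cdot(a(x^0)-r).$$

It follows that $\|\lambda\|_1\le C_1$ for a constant $C_1$.

Consider the points $\mu\in[0,C_1]^m$ whose coordinates are multiples of $n^{-10}$. There are at most $n^{11m}$ of them. For a fixed $\mu$, write

$$\rho_e=c_e+\mu\cdot a_e,\qquad a_e=\frac{\rho_e\,\mu}{1+\|\mu\|^2}+y_e .$$

The $y_e$ are independent centered Gaussian vectors, independent of $\rho$. The eigenvalues of their covariance lie between $1/(1+\|\mu\|^2)$ and 1. Let $x^\mu$ be the minimum spanning tree for $\rho$. We show that each of three properties fails with probability $O(n^{-12m})$. They then hold for all these $\mu$ at once, with probability tending to 1.

(i) *Fewer than $6m$ edges are tied*, where $e$ is *tied* if $|\rho_e-\rho_f|\le n^{-9}$ for some $f\ne e$.

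Otherwise the graph of such pairs contains a forest of $3m$ pairs. There are at most $n^{12m}$ possible forests, and each occurs with probability at most $n^{-27m}$.

(ii) *There are $k=\lceil B\ln n\rceil$ disjoint pairs $(e,f)$, with $e$ in $x^\mu$ and $0\le\rho_f-\rho_e\le h=C_2\sqrt{\ln n}/n$, such that replacing $e$ by $f$ in any subset of the pairs gives a spanning tree.* Here $B$ is chosen in (iii), and $C_2$ is large in terms of $B$.

Define $t<t'$ by $P(\rho_e<t)=10/n$ and $P(\rho_e<t')=11/n$. Then $t'-t=O(1/\sqrt{\ln n})$. Divide the vertices into halves $V_1,V_2$. By standard facts on sparse random graphs, both of the following hold except with probability $e^{-\Omega(n)}$:

- the edges within $V_1$ lighter than $t$ have a component $Z$ of at least $n/4$ vertices;
- $\Omega(n)$ vertices of $V_2$ have no edge within $V_2$ lighter than $t'$.

Call one of the latter vertices *useful* if exactly two of its edges to $V_1$ are lighter than $t'$, and these two end in $Z$, weigh at least $t$, and differ in weight by at most $h$. Given the weights within the halves, these events are independent.

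Two independent weights conditioned to lie in $[t,t']$ differ by at most $h$ with probability at least $1/\lceil(t'-t)/h\rceil$, by the Cauchy–Schwarz inequality. So each of these vertices is useful with probability $\Omega(h\sqrt{\ln n})$. For large $C_2$, Chernoff's bound gives $k$ useful vertices with the required probability.

At a useful vertex, let $e$ be the lighter and $f$ the heavier of the two edges. Then $e$ is the lightest edge at that vertex, so it belongs to $x^\mu$. Let $Z'\supseteq Z$ be the component of the graph of all edges lighter than $t$. The tree $x^\mu$ contains a spanning tree of $Z'$, and no useful vertex lies in $Z'$. When $Z'$ is contracted, $e$ and $f$ become parallel. The replacements can therefore be made in any combination.

(iii) *Every point of norm at most $\ln n$ is within $n^{-2}$, in each coordinate, of a subset sum of the $k$ vectors $y_f-y_e$.*

The pairs were chosen using $\rho$ alone, so this follows from lemma 6 with $A=12m$.

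Now choose $\mu$ within $n^{-10}$ of $\lambda$ in each coordinate. The weights of an edge for $\lambda$ and for $\mu$ differ by less than $n^{-9}/2$. An edge which is not tied therefore compares strictly, and in the same way, with every other edge under both weightings. So $x^*$ and $x^\mu$ agree on it. By (i), $\|a(x^*)-a(x^\mu)\|=O(\sqrt{\ln n})$.

Put $\epsilon=kh=O(\ln^{3/2}n/n)$, and let $\mathbf 1$ be the vector of ones. By (iii), choose pairs whose vectors $y_f-y_e$ sum to within $\epsilon$, in each coordinate, of $a(x^*)-a(x^\mu)-2\epsilon\mathbf 1$. Let $x$ be the tree produced by these replacements. The terms in $\rho_f-\rho_e$ contribute at most $\epsilon$ to each coordinate of $a(x)$. Hence

$$a(x^*)-4\epsilon\mathbf 1\le a(x)\le a(x^*)\le r,$$

and $x$ is feasible. Also $\rho\cdot x\le\rho\cdot x^\mu+\epsilon\le\rho\cdot x^*+\epsilon$. Therefore

$$c\cdot x=\rho\cdot x-\mu\cdot a(x)\le c\cdot x^*+\epsilon+4\epsilon\|\mu\|_1,$$

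which proves the bound on $\Gamma$.

Finally condition on the vectors $a_e$. This fixes the relaxation and leaves the costs independent Gaussians. The corollary to theorem 3 applies with $\delta=1/n$ and $\phi=O(\sqrt{\ln n})$. Since $n\phi\Gamma=O(\ln^2n)$, it gives $T(\Gamma)=n^{O(1)}$. $\blacksquare$

### Limits of the results

a) The relaxation must not depend on the costs. The inequality $c\cdot x\ge C^*-\epsilon$ reduces any gap to at most $\epsilon$ without allowing one more face to be discarded. The theorems do cover the gap left by a fixed family of cuts which is enforced at every node.

b) Only branching that fixes zero-one variables is covered. Theorem 4 also requires separate noise on each edge, so it does not apply when only the positions of points in the plane are perturbed.

c) We have not shown that the 1-tree procedure has polynomial trees on random symmetric problems. For uniform asymmetric costs, polynomial expected time is obtained in [4], by a search designed for that distribution.
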